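\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\VaR}{\operatorname{\mathtt{VaR}}}
\newcommand{\ES}{\operatorname{\mathtt{ES}}}
\newcommand{\PELVE}{\operatorname{\mathtt{PELVE}}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large The joint range of probability equivalent levels\\[1mm] of different orders}

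\vspace*{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which values the probability equivalent levels of Value at Risk and $n^{\mathrm{th}}$-order Expected Shortfall ($\PELVE_n$) of one integrable random variable can take at one level $\vare$, as $n$ varies. Barczy, Ned\'enyi and S\"ut\H{o} (2023) observed that $\PELVE_n$ is nondecreasing in $n$, and we study how far this can be improved. For any two orders we find the exact joint range. In particular, $\PELVE_n/n$ decreases as long as it is finite. Conversely, for every finite nondecreasing sequence $a_n>1$ with $a_n/n$ nonincreasing, and every small enough level, there is a random variable whose $\PELVE_n$ lies between $a_n$ and $\frac{\ee}{\ee-1}a_n$ for each $n$. The constant $\frac{\ee}{\ee-1}$ is optimal. When the orders tend to infinity in fixed proportions, we characterize the possible strictly increasing limits in $(1,1/\vare)$ by conditions on three neighbouring orders. In contrast, for each even $r\geq4$ we construct $r$ orders and $r$ values such that any $r-1$ of the values can be attained simultaneously at small levels, but all $r$ cannot be attained at any level.
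\end{abstract}

\section{Introduction}

In the market risk rules known as the Fundamental Review of the Trading Book, Value at Risk ($\VaR$) at level $0.99$ gives way to Expected Shortfall ($\ES$) at level $0.975$. The tail probability is thus multiplied by $2.5$. To assess this change, Li and Wang \cite{LiWan} introduced $\PELVE$, the multiplier that leaves the capital requirement for a given loss unchanged.

Barczy, Ned\'enyi and S\"ut\H{o} \cite{BarNedSut} replaced $\ES$ by the $n^{\mathrm{th}}$-order Expected Shortfall of Fuchs et al.\ \cite{FucSchSch}, and obtained a sequence of multipliers $\PELVE_n$. These are instances of the distorted $\PELVE$ of Fiori and Rosazza Gianin \cite{FioGia}. Assa, Lin and Wang \cite{AssLinWan} considered the inverse problem for $n=1$, that is, finding a distribution with prescribed $\PELVE$ at several levels, and solved it for two levels. More recently, Laudag\'e and Sass \cite{LauSas} studied versions of $\PELVE$ for several insurers.

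Our subject is the inverse problem for several \emph{orders} at one level. It amounts to asking how much freedom one order has once the others are known.

We write $\NN$ for the positive integers, $x_+:=\max(x,0)$, and $\delta_s$ for the unit mass at $s$. By $L^1$ we mean the integrable random variables on an atomless probability space. We use the definitions of \cite{BarNedSut}.

\begin{Def}
For $X\in L^1$ and $n\in\NN$, put $\VaR_X(p):=\inf\{x\in\RR:\mathbb{P}(X\leq x)\geq p\}$, $p\in(0,1)$, and
\[
 \ES_{X,n}(p):=\frac{n}{(1-p)^n}\int_p^1(s-p)^{n-1}\VaR_X(s)\,\dd s,\qquad p\in[0,1).
\]
With the convention $\inf\emptyset=\infty$, the $\PELVE_n$ of $X$ at level $\vare\in(0,1)$ is
\[
 \Pi_{\vare,n}(X):=\inf\big\{c\in[1,1/\vare]:\ES_{X,n}(1-c\vare)\leq\VaR_X(1-\vare)\big\}.
\]
\end{Def}

\begin{Def}
A vector $(c_1,\ldots,c_r)\in[1,\infty]^r$ is attainable for the orders $n_1,\ldots,n_r$ at level $\vare$ if some $X\in L^1$ satisfies $\Pi_{\vare,n_j}(X)=c_j$ for $j=1,\ldots,r$.
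\end{Def}

To our knowledge, the only general comparison between orders in the $\PELVE$ literature is
\begin{equation}\label{known}
 \Pi_{\vare,n}(X)\leq\Pi_{\vare,m}(X),\qquad n\leq m,
\end{equation}
see \cite[Remark 2.2]{BarNedSut}. The closest result we know comes from another area. Up to multiplicative constants, the numbers $\Pi_{\vare,n}(X)$ are zeros of successive primitives of a monotone function, see \eqref{rep}. Shapiro and Shapiro \cite{ShaSha} asked how the zeros of a function and of its derivatives can be placed when the derivative of some order $d$ does not vanish, and they answered this for $d=3$. For the orders $1$ and $2$, our upper bound is a limiting case of one of their inequalities (see Remark \ref{Rem_pair}). Our tools are classical: single crossing arguments as in Karlin and Novikoff \cite{KarNov}, and the geometry of moment cones as in Karlin and Studden \cite{KarStu}.

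We proceed as follows. Section \ref{Sec_rep} turns the equation for $\PELVE_n$ into a linear condition on a measure. In Section \ref{Sec_two} we determine all attainable pairs. For $n<m$ and $c,d\in(1,1/\vare]$, the pair $(c,d)$ is attainable if and only if
\[
 c<d\qquad\text{and}\qquad\frac{(d-1)^m}{m\,d^{m-1}}<\frac{(c-1)^n}{n\,c^{n-1}}.
\]
So the lower bound \eqref{known} cannot be raised, but it has a sharp reverse, which implies $d/m<c/n$. In Section \ref{Sec_all} we show that, at small levels, these two monotonicity properties describe the finite values of $(\PELVE_1,\ldots,\PELVE_N)$ up to the factor $\ee/(\ee-1)\approx1.582$, whatever $N$ is. No smaller factor works for all $N$, even for vectors all of whose pairs are attainable. Section \ref{Sec_high} treats orders tending to infinity in fixed proportions. For strictly increasing limits in $(1,1/\vare)$, conditions on three neighbouring orders turn out to be necessary and sufficient. We do not obtain a closed formula for the exact range of three or more fixed orders. In Section \ref{Sec_no} we prove that no exact description valid for all sets of orders can consist of conditions on boundedly many orders at a time. Two elementary lemmas are placed in Appendix \ref{App}.

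\section{A linear equation for $\PELVE_n$}\label{Sec_rep}

For $n\in\NN$ and $c>0$, let $h_{n,c}(u):=(1-u/c)^{n-1}$ for $u\in[0,c)$, and $h_{n,c}(u):=0$ for $u\geq c$. Put
\[
 L_{n,c}(s):=\int_0^s h_{n,c}(u)\,\dd u,\qquad
 R_{n,c}(s):=\int_s^\infty h_{n,c}(u)\,\dd u=\frac cn\Big(1-\frac sc\Big)_+^n,\qquad s\geq0.
\]
Given $X\in L^1$ and $\vare\in(0,1)$, the function
\[
 q(u):=\VaR_X(1-\vare u)-\VaR_X(1-\vare),\qquad u\in(0,1/\vare),
\]
is nonincreasing, right-continuous and integrable, and $q(1)=0$. Let $\nu$ be the measure carried by $(0,1/\vare)$ with $\nu((u,v])=q(u)-q(v)$ for $0<u<v<1/\vare$. For $c\in[1,1/\vare]$, put
\[
 A_n(c):=\int_{(0,1]}L_{n,c}\,\dd\nu,\qquad
 B_n(c):=\int_{(1,\infty)}R_{n,c}\,\dd\nu,
\]
and let $M:=\int_{(0,1]}s\,\nu(\dd s)=\int_0^1q(u)\,\dd u<\infty$. We have $q(u)=\nu((u,1])$ for $u<1$, and $q(u)=-\nu((1,u])$ for $u>1$. Hence the substitution $s=1-\vare u$ and Fubini's theorem give
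\begin{equation}\label{rep}
 \frac cn\big(\ES_{X,n}(1-c\vare)-\VaR_X(1-\vare)\big)=\int_0^c h_{n,c}(u)q(u)\,\dd u=A_n(c)-B_n(c),
\end{equation}
all terms being finite.

\begin{Lem}\label{Lem_rep}
Let $\vare\in(0,1)$ and $n\in\NN$.
\begin{itemize}
\item[(i)] If $M=0$, then $\Pi_{\vare,n}(X)=1$.
\item[(ii)] If $M>0$, then $\Pi_{\vare,n}(X)>1$, and for each $c\in[1,1/\vare]$ the numbers $A_n(c)-B_n(c)$ and $\Pi_{\vare,n}(X)-c$ are both positive, both zero or both negative. If, moreover, $\Pi_{\vare,n}(X)<\infty$ and $m>n$, then $\Pi_{\vare,m}(X)>\Pi_{\vare,n}(X)$.
\item[(iii)] For $c\in(1,1/\vare]$, we have $M\max\{1/n,(1-1/c)^{n-1}\}\leq A_n(c)\leq M$.
\item[(iv)] Every finite measure on $(0,1/\vare)$ consisting of $j$ atoms is the measure $\nu$ of a random variable taking $j+1$ values.
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
By \eqref{rep}, the difference $\ES_{X,n}(1-c\vare)-\VaR_X(1-\vare)$ equals
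\[
 D_n(c):=\int_{(0,1]}\Big(1-\Big(1-\frac sc\Big)^n\Big)\nu(\dd s)-\int_{(1,\infty)}\Big(1-\frac sc\Big)_+^n\nu(\dd s).
\]
If $M=0$, then $D_n(1)=0$, which gives (i). Let $M>0$. Then $D_n(1)>0$, and $D_n$ is strictly decreasing and, by dominated convergence, continuous on $[1,1/\vare]$. Further, $D_m(c)>D_n(c)$ for $m>n$ and $c>1$. This gives (ii).

Since $h_{n,c}$ is nonincreasing and at most $1$, we have $sL_{n,c}(1)\leq L_{n,c}(s)\leq s$ for $s\in(0,1]$. On $[0,1]$, the function $h_{n,c}(u)$ dominates both $(1-u)^{n-1}$ and $(1-1/c)^{n-1}$. This gives (iii).

For (iv), define $q$ from $\nu$ by the formulas preceding \eqref{rep}, with $q(1)=0$. The step function $p\mapsto q((1-p)/\vare)$ is nondecreasing and left-continuous on $(0,1)$, so it is a quantile function.
\proofend

\medskip
Multiplying $X$ by a positive constant multiplies $\nu$ by it and does not change $\PELVE_n$. So we may assume $M=1$ whenever some $\Pi_{\vare,n}(X)$ exceeds $1$. We specify examples by their measure $\nu$. Atoms in $[1/\vare,\infty)$ can be discarded, since they affect neither $A_n$ nor $B_n$.

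\section{The exact range for two orders}\label{Sec_two}

Let
\[
 \psi_n(c):=R_{n,c}(1)=\frac cn\Big(1-\frac1c\Big)^n=\frac{(c-1)^n}{n\,c^{n-1}},\qquad c\geq1.
\]
This is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$, and $\psi_n(c)$ is strictly decreasing in $n$ for $c>1$. The next theorem does for two orders what Assa et al.\ \cite[Theorem 1]{AssLinWan} do for two levels.

\begin{Thm}\label{Thm_two}
Let $\vare\in(0,1)$ and $n,m\in\NN$ with $n<m$. The pairs attainable for the orders $n,m$ at level $\vare$ are exactly the following:
\begin{itemize}
\item[(a)] $(1,1)$ and $(\infty,\infty)$;
\item[(b)] $(c,d)$, where $1<c<d\leq1/\vare$ and $\psi_m(d)<\psi_n(c)$;
\item[(c)] $(c,\infty)$, where $1<c\leq1/\vare$ and $\psi_m(1/\vare)<\psi_n(c)$.
\end{itemize}
Each of them is attained by a random variable taking at most three values.
\end{Thm}

\noindent{\bf Proof.}
First we show that no other pair occurs. By Lemma \ref{Lem_rep} and \eqref{known}, we may assume that $M>0$ and $c:=\Pi_{\vare,n}(X)\in(1,1/\vare]$, and then $\Pi_{\vare,m}(X)>c$. Define $d_*>c$ by $\psi_m(d_*)=\psi_n(c)$. If $d_*>1/\vare$, the pair is of type (b) or (c). So let $d_*\leq1/\vare$. We have to prove that $\Pi_{\vare,m}(X)<d_*$.

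Put $\Delta:=h_{m,d_*}-h_{n,c}$. By Lemma \ref{Lem_cross}, there is $u_0\in[0,c]$ such that $\Delta<0$ on $(0,u_0)$ and $\Delta>0$ on $(u_0,d_*)$. Since
\begin{equation}\label{zero}
 \int_1^{d_*}\Delta(u)\,\dd u=\psi_m(d_*)-\psi_n(c)=0,
\end{equation}
we must have $u_0>1$. Using \eqref{rep}, the equality $A_n(c)=B_n(c)$ and \eqref{zero}, we get
\[
 A_m(d_*)-B_m(d_*)=\int_0^1\Delta(u)q(u)\,\dd u+\int_1^{d_*}\Delta(u)\big(q(u)-q(u_0)\big)\,\dd u.
\]
The first integral is negative, because $q\geq0$ on $(0,1)$ and $M>0$. The second integrand is nonpositive, because $q$ is nonincreasing. By Lemma \ref{Lem_rep}(ii), $\Pi_{\vare,m}(X)<d_*$.

Now we construct examples. The measures $\nu=0$ and $\nu=\delta_1$ give the pairs in (a). Let $1<c\leq d\leq1/\vare$ with $\psi_m(d)<\psi_n(c)$. For $0<a<1<b<c$, take
\[
 \nu:=\delta_a+\frac{L_{n,c}(a)}{R_{n,c}(b)}\,\delta_b.
\]
Then $A_n(c)=B_n(c)$, so $\Pi_{\vare,n}(X)=c$. Moreover,
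\[
 \frac{B_m(d)}{A_m(d)}=\frac{L_{n,c}(a)}{L_{m,d}(a)}\cdot\frac{R_{m,d}(b)}{R_{n,c}(b)}\to\frac{\psi_m(d)}{\psi_n(c)}<1\qquad\text{as $a\downarrow0$ and $b\downarrow1$.}
\]
Fix $a$ and $b$ for which this ratio is less than $1$, so that $\Pi_{\vare,m}(X)>d$. With $d=1/\vare$ we obtain the pairs in (c). If $c<d$, keep $a$ fixed and let $b\uparrow c$. The ratio is continuous in $b$ and tends to infinity, so it equals $1$ for some $b$. Then $\Pi_{\vare,m}(X)=d$, which gives the pairs in (b).
\proofend

\begin{Cor}\label{Cor_two}
Let $X\in L^1$, $\vare\in(0,1)$ and $n<m$, and suppose that $1<\Pi_{\vare,m}(X)<\infty$. Then
\[
 1<\frac{\Pi_{\vare,m}(X)}{\Pi_{\vare,n}(X)}<\frac mn,
\]
and each number in $(1,m/n)$ is such a ratio for some $X$ and $\vare$. For $n=1$ and $m=2$,
\begin{equation}\label{onetwo}
 \Pi_{\vare,1}(X)<\Pi_{\vare,2}(X)<\Pi_{\vare,1}(X)+\sqrt{\Pi_{\vare,1}(X)^2-1}.
\end{equation}
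\end{Cor}

\noindent{\bf Proof.}
For $c>1$, Bernoulli's inequality gives $\psi_m(mc/n)=\frac cn(1-\frac n{mc})^m>\psi_n(c)$. Hence $d<mc/n$ for pairs of type (b). If $1<\lambda<m/n$, then $\psi_m(\lambda c)/\psi_n(c)\to\lambda n/m<1$ as $c\to\infty$, so $(c,\lambda c)$ is attainable for large $c$ and $\vare\leq1/(\lambda c)$. Finally, $\psi_2(d)<\psi_1(c)$ is equivalent to $d^2-2cd+1<0$.
\proofend

\begin{Ex}
Suppose that $\Pi_{0.01,1}(X)=2.5$, so that the regulatory change leaves the capital for $X$ unchanged. The possible values of $\Pi_{0.01,2}(X)$ form the interval $(2.5,\,2.5+\sqrt{5.25})\approx(2.5,\,4.79)$. Further, $\psi_1(2.5)=1.5$, $\psi_{43}(100)\approx1.51$ and $\psi_{44}(100)\approx1.46$. So $\Pi_{0.01,m}(X)$ must be finite for all $m\leq43$, and it can be infinite for $m=44$.
\proofend
\end{Ex}

\begin{Rem}\label{Rem_pair}
(i). In the setting of \eqref{onetwo}, consider $f(c):=\int_0^c(c-u)q(u)\,\dd u$. It has the zeros $x_1=x_2=0$ and $x_3=\Pi_{\vare,2}(X)$, its derivative has the zeros $y_1=0$ and $y_2=\Pi_{\vare,1}(X)$, and $f''=q$ (almost everywhere) changes sign at $z_1=1$. For smooth functions with three simple zeros and nonvanishing third derivative, the Inequality Theorem of \cite{ShaSha} contains the bound
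$(x_3-y_2)^2<(y_2-z_1)^2+2(y_2-z_1)|z_1-x_2|$.
The upper bound in \eqref{onetwo} is the form this takes when $x_1$ and $x_2$ merge.

(ii). Smoothness does not improve the bounds. If $d<1/\vare$, our example $X$ for (b) satisfies the hypotheses of the convergence theorem \cite[Theorem 3.1]{BarNedSut} for both orders. Adding independent centred normal noise of small variance therefore gives pairs arbitrarily close to $(c,d)$.

(iii). The estimator in \cite[Section 7]{BarNedSut} is the $\PELVE_2$ of the empirical distribution. By \eqref{onetwo}, whenever it is finite, it is less than twice the $\PELVE$ of the same empirical distribution, whatever the data are.
\proofend
\end{Rem}

\section{The range for all orders and the constant $\ee/(\ee-1)$}\label{Sec_all}

\begin{Def}
A vector $(a_1,\ldots,a_N)\in(1,\infty)^N$ is admissible if $a_n$ is nondecreasing and $a_n/n$ is nonincreasing in $n$.
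\end{Def}

By Corollary \ref{Cor_two}, every vector in $(1,\infty)^N$ that is attainable for the orders $1,\ldots,N$ is admissible. The next result measures exactly how far the converse fails.

\begin{Thm}\label{Thm_all}
Let $K:=\ee/(\ee-1)$.
\begin{itemize}
\item[(i)] If $(a_1,\ldots,a_N)$ is admissible and $0<\vare\leq1/(Ka_N)$, then there is a random variable $X$ taking at most $N+2$ values such that
\[
 a_n\leq\Pi_{\vare,n}(X)\leq Ka_n,\qquad n=1,\ldots,N.
\]
\item[(ii)] For each $K'\in[1,K)$ there are $N\in\NN$ and an admissible vector $(a_1,\ldots,a_N)$ such that no $X\in L^1$ and $\vare\in(0,1)$ satisfy
\begin{equation}\label{window}
 a_n\leq\Pi_{\vare,n}(X)\leq K'a_n,\qquad n=1,\ldots,N.
\end{equation}
The vector can be chosen so that, for all $n<m\leq N$, the pair $(a_n,a_m)$ is attainable for the orders $n,m$ at every level $\vare\leq1/a_N$.
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
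(i). By convexity, $\ee^{-z}\leq1-z/K$ for $z\in[0,1]$. Hence, for $n\leq m\leq N$ and $s\in[0,a_n]$, the inequality $a_m/m\leq a_n/n$ gives
\begin{equation}\label{key}
 R_{m,a_m}(s)\leq\frac{a_m}m\,\ee^{-sm/a_m}\leq\frac{a_n}n\,\ee^{-sn/a_n}\leq\frac{a_n}n\Big(1-\frac s{Ka_n}\Big)^n=\frac1K\,R_{n,Ka_n}(s).
\end{equation}
We add atoms one by one, each with the least weight needed for the current upper bound. Let $\mu_0:=0$, and for $n=1,\ldots,N$ let
\[
 \mu_n:=\mu_{n-1}+w_n\delta_{a_n},\qquad
 w_n:=\frac{\big(1-\int R_{n,Ka_n}\,\dd\mu_{n-1}\big)_+}{R_{n,Ka_n}(a_n)}.
\]
Then $\int R_{n,Ka_n}\,\dd\mu_n\geq1$, with equality if $w_n>0$. Choose $\sigma\in(0,1)$ with $(1-\sigma)^{N-1}\geq1/K$, and take $\nu:=\sigma^{-1}\delta_\sigma+\mu_N$. Since $A_n(c)$ is the average of $h_{n,c}$ over $[0,\sigma]$, we have
\[
 1/K\leq A_n(c)\leq1,\qquad n\leq N,\quad c\in[1,1/\vare].
\]
Thus $B_n(Ka_n)\geq1\geq A_n(Ka_n)$, which means that $\Pi_{\vare,n}(X)\leq Ka_n$.

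For the lower bounds, fix $m\leq N$, and let $n$ be the largest index with $n\leq m$ and $w_n>0$. It exists, since $w_1>0$. The atoms added after step $m$ lie in $[a_m,\infty)$, where $R_{m,a_m}$ vanishes, and $\mu_m=\mu_n$ is carried by $(1,a_n]$. By \eqref{key},
\[
 B_m(a_m)=\int R_{m,a_m}\,\dd\mu_n\leq\frac1K\int R_{n,Ka_n}\,\dd\mu_n=\frac1K\leq A_m(a_m).
\]
Hence $\Pi_{\vare,m}(X)\geq a_m$.

(ii). We take a sequence that is almost constant up to some order $k$ and almost proportional to $n$ afterwards. Fix $\eta>0$ such that $\lambda:=(1+\eta)K'<K$. The function $\ee^z(1-z/\lambda)$ is less than $1$ at $z=1$, and it is decreasing for $z\geq\lambda-1$, where $\lambda-1<1$. So there are $z_0,\rho\in(0,1)$ with $1-z/\lambda<\rho\,\ee^{-z}$ on $[z_0,\lambda]$. Since $(1-z/j)^j\to\ee^{-z}$ uniformly on this interval, there is an integer $j\geq2$ with
\begin{equation}\label{rho}
 1-\frac z\lambda\leq\rho\Big(1-\frac zj\Big)^j,\qquad z\in[z_0,\lambda].
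\end{equation}
Choose $k\in\NN$ so large that
\begin{equation}\label{half}
 \frac{\lambda}{k(1-z_0)}+\lambda\rho^k<\frac12.
\end{equation}
Put $N:=jk$ and
\[
 a_n:=\Lambda y_n,\qquad y_n:=\max\Big\{1,\frac nk\Big\}+\frac{\eta n}{n+k},\qquad n=1,\ldots,N.
\]
Here $y_n$ is strictly increasing, $y_n/n$ is strictly decreasing, and $\psi_n(\Lambda y_n)/\Lambda\to y_n/n$ as $\Lambda\to\infty$. So we can fix $\Lambda>1$ such that $\psi_n(a_n)$ is strictly decreasing in $n\leq N$ and $(1-1/\Lambda)^{k-1}\geq1/2$. The vector is admissible, and its pairs are attainable by Theorem \ref{Thm_two}.

Suppose that \eqref{window} holds, and assume $M=1$. Then
\[
 \Lambda\leq\Pi_{\vare,1}(X),\qquad \Lambda\leq c:=\Pi_{\vare,k}(X)\leq\lambda\Lambda,\qquad j\Lambda\leq\Pi_{\vare,N}(X)\leq1/\vare.
\]
By parts (ii) and (iii) of Lemma \ref{Lem_rep},
\begin{equation}\label{three}
 B_1(\Lambda)\leq1,\qquad B_N(j\Lambda)\leq1,\qquad B_k(c)=A_k(c)\geq\tfrac12.
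\end{equation}
For $s=z\Lambda\geq0$ we have
\[
 R_{k,c}(s)\leq\frac{\lambda\Lambda}k\Big(1-\frac z\lambda\Big)_+^k,\qquad
 R_{1,\Lambda}(s)=\Lambda(1-z)_+,\qquad
 R_{N,j\Lambda}(s)=\frac\Lambda k\Big(1-\frac zj\Big)_+^{jk}.
\]
Consequently,
\[
 R_{k,c}(s)\leq\frac{\lambda}{k(1-z_0)}\,R_{1,\Lambda}(s)+\lambda\rho^k\,R_{N,j\Lambda}(s),\qquad s\geq0.
\]
Indeed, the first term on the right suffices for $z\leq z_0$, the second suffices for $z\in[z_0,\lambda]$ by \eqref{rho}, and the left side vanishes for $z>\lambda$. Integrating over $(1,\infty)$ with respect to $\nu$ and using \eqref{half}, we contradict \eqref{three}.
\proofend

\section{The limiting range for high orders}\label{Sec_high}

The obstruction in the last proof involves only the three orders $1$, $k$ and $N$. We now show that, for high orders, three orders at a time account for all obstructions to a strictly increasing limit.

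Let $\vare\in(0,1)$, $r\geq2$, and
\begin{equation}\label{data}
 0<t_1<\cdots<t_r,\qquad 1<x_1<\cdots<x_r<1/\vare.
\end{equation}
Put $f_i(s):=(1-s/x_i)_+^{t_i}$, $s\geq0$. By Lemma \ref{Lem_cross}, for each $i<r$ there is a unique $\beta_i\in[0,x_i)$ such that
\begin{equation}\label{beta}
 f_i>f_{i+1}\ \text{ on }(0,\beta_i),\qquad f_i(\beta_i)=f_{i+1}(\beta_i),\qquad f_i<f_{i+1}\ \text{ on }(\beta_i,x_{i+1}).
\end{equation}
Thus $\beta_i$ is the root of $(1-\beta/x_i)^{t_i}=(1-\beta/x_{i+1})^{t_{i+1}}$ in $(0,x_i)$ if there is one, and $\beta_i=0$ otherwise.

\begin{Thm}\label{Thm_high}
Under \eqref{data}, there exist $X_N\in L^1$, $N\in\NN$, with
\begin{equation}\label{limit}
 \lim_{N\to\infty}\Pi_{\vare,\lceil Nt_i\rceil}(X_N)=x_i,\qquad i=1,\ldots,r,
\end{equation}
if and only if
\begin{equation}\label{chain}
 1\leq\beta_1\leq\beta_2\leq\cdots\leq\beta_{r-1}.
\end{equation}
\end{Thm}

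\noindent{\bf Proof.}
Write $n_i:=\lceil Nt_i\rceil$. Suppose first that \eqref{limit} holds. For large $N$ we have $c_{i,N}:=\Pi_{\vare,n_i}(X_N)\in(1,1/\vare)$, and we normalize the measure $\nu_N$ of $X_N$ by $M=1$. The functions $f_{i,N}(s):=(1-s/c_{i,N})_+^{n_i/N}$ converge to $f_i$ uniformly on compact sets. By parts (ii) and (iii) of Lemma \ref{Lem_rep},
\begin{equation}\label{poly}
 \int_{(1,\infty)}(f_{i,N})^N\,\dd\nu_N=\frac{n_i}{c_{i,N}}A_{n_i}(c_{i,N})\in[\vare,n_r],\qquad i=1,\ldots,r.
\end{equation}
Put $f_0:=f_{0,N}:=0$. If \eqref{chain} fails, then for some $i\in\{1,\ldots,r-1\}$,
\[
 f_i<\max\{f_{i-1},f_{i+1}\}\qquad\text{on }[1,x_{i+1}).
\]
Indeed, by \eqref{beta}, we can take $i=1$ if $\beta_1<1$. Otherwise we take $i$ with $\beta_{i-1}>\beta_i$, since then each $s$ satisfies $s<\beta_{i-1}$ or $s>\beta_i$. Fix $x\in(x_i,x_{i+1})$. By compactness, there is $\rho<1$ with $f_i<\rho\max\{f_{i-1},f_{i+1}\}$ on $[1,x]$. For large $N$, the same holds for the approximating functions, and $f_{i,N}$ vanishes on $[x,\infty)$. Therefore
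\[
 (f_{i,N})^N\leq\rho^N\big((f_{i-1,N})^N+(f_{i+1,N})^N\big)\qquad\text{on }[1,\infty).
\]
Now \eqref{poly} gives $\vare\leq2\lceil Nt_r\rceil\rho^N$, which is false for large $N$.

Conversely, assume \eqref{chain}, and let $i<r$. By \eqref{beta}, we have $f_j(\beta_i)\leq f_{j+1}(\beta_i)$ for $j\leq i$, and $f_j(\beta_i)\geq f_{j+1}(\beta_i)$ for $i\leq j<r$. Hence
\begin{equation}\label{max}
 \gamma_i:=\max_{j\leq r}f_j(\beta_i)=f_i(\beta_i)=f_{i+1}(\beta_i)>0.
\end{equation}
Let $X_N$ correspond to the measure
\[
 \nu_N:=\delta_1+\sum_{i=1}^{r-1}\gamma_i^{-N}\delta_{\beta_i+1/N}.
\]
Fix $j\leq r$ and $c\in(1,1/\vare)$. As $N\to\infty$, we have $A_{n_j}(c)^{1/N}\to1$ by Lemma \ref{Lem_rep}(iii), and
\[
 B_{n_j}(c)^{1/N}\to H_j(c):=\max_{i<r}\frac{(1-\beta_i/c)_+^{t_j}}{\gamma_i}.
\]
By \eqref{max}, $H_j(x_j)=1$. The function $H_j$ is nondecreasing, and strictly increasing where it is positive. So, for large $N$, the difference $A_{n_j}(c)-B_{n_j}(c)$ is positive if $c<x_j$ and negative if $c>x_j$. Lemma \ref{Lem_rep}(ii) now yields \eqref{limit}.
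\proofend

\section{Constraints involving arbitrarily many orders}\label{Sec_no}

In view of Theorem \ref{Thm_high}, one might hope that exact attainability can be checked on triples, or on subfamilies of some other fixed size. The next construction rules this out.

\begin{Thm}\label{Thm_no}
For each even $r\geq4$ there are distinct $n_1,\ldots,n_r\in\NN$ and numbers $c_1,\ldots,c_r\in(1,\infty)$ with the following properties.
\begin{itemize}
\item[(i)] For each nonempty proper subset $S$ of $\{1,\ldots,r\}$, the vector $(c_j)_{j\in S}$ is attainable for the orders $(n_j)_{j\in S}$ at every level $\vare\leq1/\max\{c_1,\ldots,c_r\}$.
\item[(ii)] The vector $(c_1,\ldots,c_r)$ is not attainable for the orders $n_1,\ldots,n_r$ at any level.
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
We build an example for power moments and transfer it by three successive approximations. Below, $S$ runs over the finitely many nonempty proper subsets of $\{1,\ldots,r\}$, the symbol $y_S$ denotes the restriction of $y\in\RR^r$ to $S$, and $\bone:=(1,\ldots,1)$.

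\smallskip
\emph{Step 1: power moments.} Write $r=2k+2$, fix $0<\xi_1<\cdots<\xi_k<1$, and put $v(u):=(u,u^2,\ldots,u^r)$. Define $\alpha^0,z^0\in\RR^r$ by
\[
 P_0(u):=u(1-u)\prod_{i=1}^k(u-\xi_i)^2=\alpha^0\cdot v(u),\qquad z^0:=\sum_{i=1}^kv(\xi_i).
\]
Then $\alpha^0\cdot z^0=0$. All $r-1$ roots of $P_0(u)/u$ are positive, so no coordinate of $\alpha^0$ vanishes.

Let $W_S\subset\RR^S$ be the convex cone generated by $\pm\bone_S$ and $v(u)_S$, $u\in(0,1)$. We claim that $z^0_S$ is an interior point of $W_S$. Otherwise a supporting hyperplane at $z^0_S$ gives a nonzero polynomial $Q(u)=\sum_{j\in S}b_ju^j$ with $Q(1)=0$, $Q\geq0$ on $(0,1)$ and $\sum_iQ(\xi_i)=0$. Then each $\xi_i$ is a multiple root of $Q$, and $0$ and $1$ are roots as well. As $\deg Q\leq r$, the polynomial $Q$ is a nonzero constant multiple of $P_0$. This is impossible, because $S$ is a proper subset.

Take $z:=z^0-\theta_0\alpha^0$ with $\theta_0>0$ so small that each $z_S$ is still interior to $W_S$. We have $\alpha^0\cdot z<0$. Define $\alpha\in\RR^r$ by $P(u):=P_0(u)+\theta u(1-u)=\alpha\cdot v(u)$. For small enough $\theta>0$,
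\begin{equation}\label{s1a}
 \alpha\cdot\bone=0,\qquad\alpha\cdot z<0,\qquad P(u)\geq\theta u(1-u)\quad\text{on }[0,1].
\end{equation}
In particular, $\alpha_1=P'(0)>0$ and $P'(1)<0$.

For each $S$ there are finitely many points $u_\ell\in(0,1)$, $\ell\geq1$, such that
\begin{equation}\label{s1b}
 z_S=w_0\bone_S+\sum_{\ell\geq1}w_\ell\,v(u_\ell)_S,\qquad w_0\in\RR,\quad w_\ell>0\ \ (\ell\geq1),
\end{equation}
and the vectors on the right span $\RR^S$. To see this, choose finitely many vectors $v(u)_S$ spanning $\RR^S$, and note that $z_S$ minus a small positive multiple of their sum still lies in $W_S$. The weights depend on $S$ and will change from step to step.

\smallskip
\emph{Step 2: the orders.} Let $N$ be a multiple of $r!$, and put
\[
 n_j:=N/j,\qquad p_j(s):=(1-s/n_j)_+^{n_j},\qquad p:=(p_1,\ldots,p_r).
\]
Let $g(x):=-\ln(1-x)-x=\sum_{i\geq2}x^i/i$ for $x\in(0,1)$. The map
\[
 s\mapsto u:=\ee^sp_1(s)=\ee^{-Ng(s/N)}
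\]
is a bijection from $(0,N)$ onto $(0,1)$. With $x:=s/N$, we have $\ee^sp_j(s)=u^{\tau_j(x)}$, where
\[
 \tau_j(x):=\frac{g(jx)}{j\,g(x)}\quad\text{for }x<1/j,\qquad\tau_j(x):=\infty\quad\text{for }x\geq1/j,
\]
and $u^\infty:=0$. Clearly $\tau_1=1$. The power series of $g$ shows that $\tau_j\geq j$ and that $\tau_j(x)\to j$ as $x\downarrow0$. For $j\geq2$, using $1-u^a\leq a|\ln u|$ and $u|\ln u|\leq1-u$, we get
\[
 0\leq u^j-u^{\tau_j(x)}\leq\min\big\{(\tau_j(x)-j)\,u(1-u),\ u^2\big\}.
\]
Choose $x_0\in(0,1/r)$, not depending on $N$, such that $\sum_j|\alpha_j|(\tau_j(x)-j)<\theta$ for $x\leq x_0$. For $x>x_0$ we have $u\leq\ee^{-Ng(x_0)}$, so $u\sum_j|\alpha_j|<\theta(1-u)$ once $N$ is large. In both cases $|\ee^s\alpha\cdot p(s)-P(u)|<\theta u(1-u)$. By \eqref{s1a}, for all large $N$,
\begin{equation}\label{s2a}
 \alpha\cdot p(s)>0,\qquad s\in(0,N).
\end{equation}

Next, let $s_\ell\in(0,N)$ correspond to $u_\ell$. As $N\to\infty$, we have $s_\ell/N\to0$, and hence $\ee^{s_\ell}p(s_\ell)\to v(u_\ell)$. We apply Lemma \ref{Lem_pert} to \eqref{s1b} and absorb the factors $\ee^{s_\ell}$ into the weights. For all large $N$ and each $S$, this gives
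\begin{equation}\label{s2b}
 z_S=w_0\bone_S+\sum_{\ell\geq1}w_\ell\,p(s_\ell)_S,\qquad w_0\in\RR,\quad w_\ell>0\ \ (\ell\geq1),
\end{equation}
again with spanning vectors. From now on $N$ is fixed so that \eqref{s2a} and \eqref{s2b} hold.

\smallskip
\emph{Step 3: the ratios of the values.} For small $\eta>0$, put $\zeta_j:=1-\eta z_j>0$ and
\[
 E_j(s):=R_{n_j,n_j\zeta_j}(s)=\zeta_j\,p_j(s/\zeta_j),\qquad\widetilde\alpha_j:=\alpha_j/\zeta_j,\qquad j=1,\ldots,r.
\]
We claim that, for all small $\eta>0$,
\begin{equation}\label{s3a}
 \widetilde\alpha\cdot\bone<0\qquad\text{and}\qquad\widetilde\alpha\cdot E(s)\geq0,\quad s\geq0.
\end{equation}
The first inequality follows from \eqref{s1a}, since $\widetilde\alpha\cdot\bone=\eta\,\alpha\cdot z+O(\eta^2)$. For the second, let
$\varphi_\eta(s):=\widetilde\alpha\cdot E(s)=\sum_j\alpha_jp_j(s/\zeta_j)$, so that $\varphi_0=\alpha\cdot p$. Since $p_j'(0)=-1$ and $p_j''(0)=1-j/N$, we have
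\[
 \varphi_\eta(0)=0,\qquad\varphi_\eta'(0)=-\widetilde\alpha\cdot\bone>0,\qquad\varphi_0''(0)=-P'(1)/N>0.
\]
By continuity, there is $s_*\in(0,1)$ such that $\varphi_\eta''>0$ on $[0,s_*]$ for all small $\eta$. Hence $\varphi_\eta\geq0$ on $[0,s_*]$. On $[s_*,3N/4]$, the functions $\varphi_\eta$ converge uniformly to $\varphi_0$ as $\eta\downarrow0$, and $\varphi_0$ is positive there by \eqref{s2a}. For $s\geq3N/4$ and small $\eta$, all terms with $j\geq2$ vanish, because $n_j\leq N/2$, and so $\varphi_\eta(s)=\alpha_1p_1(s/\zeta_1)\geq0$. This proves \eqref{s3a}.

As $\eta\downarrow0$, we have $E(0)=\bone-\eta z\to\bone$ and $E(s_\ell)\to p(s_\ell)$. By \eqref{s2b} and Lemma \ref{Lem_pert}, we can write $z_S=w_0E(0)_S+\sum_{\ell\geq1}w_\ell E(s_\ell)_S$ with weights converging to those in \eqref{s2b}. Thus, for all small $\eta>0$ and each $S$,
\begin{equation}\label{s3b}
 \bone_S=E(0)_S+\eta z_S=(1+\eta w_0)E(0)_S+\sum_{\ell\geq1}\eta w_\ell\,E(s_\ell)_S
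\end{equation}
is a combination of spanning vectors in which \emph{all} weights are positive. We fix $\eta$ for which this and \eqref{s3a} hold.

\smallskip
\emph{Step 4: the values.} For large $\Lambda$, put $c_j:=\Lambda n_j\zeta_j$. Then $R_{n_j,c_j}(s)=\Lambda E_j(s/\Lambda)$.

As $\Lambda\to\infty$, we have $L_{n_j,c_j}(1)\to1$ and $E(2/\Lambda)\to E(0)$. By \eqref{s3b} and Lemma \ref{Lem_pert}, for all large $\Lambda$ and each $S$ there are positive weights such that
\[
 L_{n_j,c_j}(1)=w_0E_j(2/\Lambda)+\sum_{\ell\geq1}w_\ell E_j(s_\ell),\qquad j\in S.
\]
We may also assume that $\Lambda s_\ell>1$ for all $\ell$. The measure
\[
 \nu:=\delta_1+\frac1\Lambda\Big(w_0\delta_2+\sum_{\ell\geq1}w_\ell\,\delta_{\Lambda s_\ell}\Big)
\]
then satisfies $A_{n_j}(c_j)=B_{n_j}(c_j)$ for $j\in S$. By Lemma \ref{Lem_rep}, (i) holds for all large $\Lambda$.

Finally, suppose that some $X\in L^1$ attains all $r$ values at some level, and assume $M=1$. By \eqref{s3a},
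\[
 \sum_{j=1}^r\widetilde\alpha_jA_{n_j}(c_j)=\sum_{j=1}^r\widetilde\alpha_jB_{n_j}(c_j)=\Lambda\int_{(1,\infty)}\widetilde\alpha\cdot E(s/\Lambda)\,\nu(\dd s)\geq0.
\]
By Lemma \ref{Lem_rep}(iii), the left side is at most
\[
 \widetilde\alpha\cdot\bone+\sum_{j=1}^r|\widetilde\alpha_j|\big(1-(1-1/c_j)^{n_j-1}\big).
\]
This bound depends neither on $X$ nor on the level, and it tends to $\widetilde\alpha\cdot\bone<0$ as $\Lambda\to\infty$. Hence (ii) also holds for all large $\Lambda$.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Two elementary lemmas}\label{App}

\begin{Lem}\label{Lem_cross}
Let $0\leq t<t'$ and $0<x<x'$. Let $f(s):=(1-s/x)^t$ on $[0,x)$ and $g(s):=(1-s/x')^{t'}$ on $[0,x')$, both extended by zero to $[0,\infty)$. There is a unique $\beta\in[0,x]$ such that $f>g$ on $(0,\beta)$ and $f<g$ on $(\beta,x')$. If $t>0$, then $\beta<x$ and $f(\beta)=g(\beta)$.
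\end{Lem}

\noindent{\bf Proof.}
On $[x,x')$ we have $f=0<g$. On $[0,x)$, the function $\ln(g/f)$ starts from $0$ and has the derivative
\[
 \frac t{x-s}-\frac{t'}{x'-s}=\frac{tx'-t'x+(t'-t)s}{(x-s)(x'-s)}.
\]
The numerator is strictly increasing. So $\ln(g/f)$ first strictly decreases and then strictly increases, where one of the two phases may be absent. This gives the first claim. If $t>0$, then $\ln(g/f)\to\infty$ as $s\uparrow x$, and the second claim follows by continuity.
\proofend

\begin{Lem}\label{Lem_pert}
Suppose that $v_0,\ldots,v_J$ span $\RR^d$ and $y=\sum_\ell w_\ell v_\ell$. If $y'$ and $v'_0,\ldots,v'_J$ are close enough to $y$ and $v_0,\ldots,v_J$, then $v'_0,\ldots,v'_J$ span $\RR^d$, and $y'=\sum_\ell w'_\ell v'_\ell$ with weights $w'_\ell$ that tend to $w_\ell$ as the perturbation tends to zero.
\end{Lem}

\noindent{\bf Proof.}
Select a basis among the $v_\ell$. It remains a basis under small perturbations. Keep the weights of the other vectors unchanged, and solve for the remaining weights by Cramer's rule.
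\proofend

\end{document}
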